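\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\LARGE\bf Population Monotonicity in Matching Games:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the matching game on a graph with positive edge weights, each set of vertices earns the weight of a heaviest matching among its members. The game is population monotonic if these earnings can be divided so that nobody loses when a coalition grows. Xiao and Fang proved that this happens exactly when every component, isolated vertices aside, is a double-star whose centers form a dominant pair. We give a short, self-contained proof of their theorem. It starts from a heaviest edge and examines two kinds of three-player coalitions, and it needs no classification of small subgraphs.

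\medskip
\noindent\textbf{JEL Classification:} C71, C78.
\end{abstract}

\section{Introduction}

Matching games model markets in which profit is made in pairs and can then be transferred freely. The agents are the vertices of a graph, the weight of an edge is what its two ends earn together, and a group of agents earns as much as it can by pairing up its members. A familiar example is a group of tennis players forming doubles teams to compete for prize money \cite{EK01}. Matching games on bipartite graphs are known as \emph{assignment games}.

Much of the literature asks how to divide the profit of the whole group. Shapley and Shubik \cite{SS71} prove that every assignment game has a core allocation. Deng et al.\ \cite{DIN99} determine when a matching game has one. K\"onemann et al.\ \cite{KPT20} compute the nucleolus in polynomial time. Benedek et al.\ \cite{BBJPY} survey these and related results.

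Population monotonic allocation schemes, introduced by Sprumont \cite{Spru90}, divide the profit of all coalitions at once, in such a way that newcomers never harm those already present. Sprumont shows that an assignment game has no such scheme if its edges of positive weight contain a $4$-cycle. Xiao and Fang \cite{XF} settle the existence question for all matching games with positive edge weights: a scheme exists if and only if every component with an edge is a double-star whose centers form a dominant pair. Their proof of necessity uses ten lemmas, which give weight inequalities for four small graphs and exclude six induced subgraphs, followed by a case analysis of how triangles intersect. Solymosi \cite{Soly} independently obtains the bipartite case. He classifies the $2\times2$ submatrices of the weight matrix, using Sprumont's obstruction, and deduces a block structure from this classification.

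In this paper, we prove the theorem of Xiao and Fang in full from a single short lemma. The proofs above first extract conditions on the weights of small subgraphs, and must then fit these conditions together. We instead fix a heaviest edge $uv$ at the outset and follow the payoffs themselves. A third player $i$ adds nothing to $\{u,v\}$, so $i$ is paid nothing in $\{u,v,i\}$, and hence nothing in $\{u,i\}$. Thus $u$ collects the whole weight of each of its other edges, and so does $v$. Both the shape of the graph and the dominance inequality follow directly.

Some ingredients are known. The idea that a superfluous player is paid nothing, and so is paid nothing in smaller coalitions, is familiar from Sprumont's glove game counterexample \cite{Spru90}. The form we use, like the reduction to components, is a special case of \cite[Proposition~3]{Soly}. For sufficiency we use the scheme of Xiao and Fang, with their proportional split of the central edge replaced by an arbitrary feasible split, as in Solymosi's bipartite schemes. We prove all of these facts where they are needed. Our contribution is the argument for necessity.

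Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:PM} contains the proof, and Section~\ref{sec:discussion} closes with some remarks.

\section{Preliminaries}
\label{sec:prelim}

A \emph{cooperative game} is a pair $\Gamma=(N,\gamma)$, where $N$ is a finite set of players and $\gamma$ assigns a real profit to each \emph{coalition} $S\subseteq N$, with $\gamma(\emptyset)=0$. A \emph{population monotonic allocation scheme} (PMAS) is a family $\mathcal{X}=(x_{S,i})_{i\in S\subseteq N}$ of real payoffs with two properties:
\begin{itemize}
\item[--] \emph{efficiency}: $\sum_{i\in S}x_{S,i}=\gamma(S)$ for every coalition $S$;
\item[--] \emph{monotonicity}: $x_{S,i}\le x_{T,i}$ whenever $i\in S\subseteq T$.
\end{itemize}
A game that has a PMAS is \emph{population monotonic}.

Throughout, $G=(V,E;w)$ is a finite simple graph with $w_e>0$ for every edge $e$. This is also the convention of \cite{XF}, and deleting edges of weight zero would not change the game. We put $w_{ij}=0$ for distinct non-adjacent vertices $i,j$. The \emph{matching game} $\Gamma_G=(V,\gamma)$ takes $\gamma(S)$ to be the largest weight of a matching in $G[S]$. Since a matching on at most three vertices has at most one edge,
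\begin{equation}
\label{eq:small}
\gamma(\{i\})=0,\qquad \gamma(\{i,j\})=w_{ij},\qquad \gamma(\{i,j,k\})=\max\{w_{ij},w_{ik},w_{jk}\}.
\end{equation}
In particular, all payoffs in a PMAS of $\Gamma_G$ are nonnegative, because $x_{S,i}\ge x_{\{i\},i}=0$.

\section{Characterizing population monotonicity}
\label{sec:PM}

Subsection~\ref{subsec:heaviest} bounds the payoffs at the ends of a heaviest edge, and Subsection~\ref{subsec:char} derives the characterization.

\subsection{Heaviest edges}
\label{subsec:heaviest}

\begin{lemma}[Heaviest-edge property]
\label{lem:heaviest}
Let $\mathcal{X}$ be a PMAS of $\Gamma_G$ and let $uv$ be an edge of maximum weight. Then every vertex $i\notin\{u,v\}$ satisfies
\[
w_{ui}\le x_{\{u,i\},u}\le x_{\{u,v\},u},
\]
and the same holds with $u$ and $v$ exchanged.
\end{lemma}

\begin{proof}
Put $T=\{u,v,i\}$. Monotonicity gives
\[
x_{T,u}\ge x_{\{u,v\},u},\qquad x_{T,v}\ge x_{\{u,v\},v},\qquad x_{T,i}\ge0 .
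\]
By efficiency and \eqref{eq:small}, the left sides sum to $w_{uv}$, and so do the right sides. Hence all three are equalities. It follows that $x_{\{u,i\},i}\le x_{T,i}=0$, and therefore
\[
w_{ui}=x_{\{u,i\},u}+x_{\{u,i\},i}\le x_{\{u,i\},u}\le x_{T,u}=x_{\{u,v\},u}.\qedhere
\]
\end{proof}

\subsection{The characterization}
\label{subsec:char}

We use the terminology of \cite{XF}. A connected graph is a \emph{double-star} with \emph{centers} $u$ and $v$ if $uv$ is an edge and every edge has an end in $\{u,v\}$. Equivalently, $uv$ is an edge and the other vertices form an independent set, each being adjacent to one or both centers. Stars are included, and an isolated vertex is regarded as a degenerate double-star on which no weight condition is imposed.

Given an edge $uv$ and $c\in\{u,v\}$, let $\sigma_c$ be the largest weight of an edge at $c$ other than $uv$, or $0$ if there is none. The vertices $u$ and $v$ form a \emph{dominant pair} if
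\[
w_{uv}\ge\sigma_u+\sigma_v .
\]
In other words, $w_{uv}\ge w_{uu'}+w_{vv'}$ for all edges $uu'$ and $vv'$ other than $uv$, where $u'=v'$ is allowed and a term is dropped if no such edge exists.

\begin{theorem}[Xiao and Fang {\cite[Theorem~11]{XF}}]
\label{thm:main}
Let $G$ be a graph with positive edge weights. Then $\Gamma_G$ has a PMAS if and only if each component of $G$, isolated vertices aside, is a double-star whose centers form a dominant pair.
\end{theorem}

\begin{proof}
A PMAS of $\Gamma_G$ restricts to a PMAS on each component $C$. Conversely, schemes on the components combine into one for $\Gamma_G$ by setting $x_{S,i}=x_{S\cap C,i}$ for $i\in S\cap C$, because $\gamma(S)=\sum_C\gamma(S\cap C)$. An isolated vertex is simply paid $0$. So we may assume that $G$ is connected and has an edge.

\medskip
$(\Longrightarrow)$.
Let $\mathcal{X}$ be a PMAS and let $uv$ be any edge of maximum weight. By Lemma~\ref{lem:heaviest} and the nonnegativity of payoffs,
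\[
\sigma_u+\sigma_v\le x_{\{u,v\},u}+x_{\{u,v\},v}=w_{uv},
\]
so $u$ and $v$ form a dominant pair.

Suppose that some edge has no end in $\{u,v\}$, and choose such an edge $ij$ nearest to $\{u,v\}$. Since $G$ is connected, one of $i,j$ is adjacent to one of $u,v$, say to $u$. Name the ends so that $w_{ui}\ge w_{uj}$; then $w_{ui}>0$. Using in turn \eqref{eq:small}, the two properties of a PMAS, and Lemma~\ref{lem:heaviest}, we get
\[
\max\{w_{ui},w_{ij}\}=\gamma(\{u,i,j\})
\ge x_{\{u,i\},u}+\bigl(x_{\{i,j\},i}+x_{\{i,j\},j}\bigr)
\ge w_{ui}+w_{ij}.
\]
This is impossible, as both weights are positive. Hence $G$ is a double-star with centers $u$ and $v$.

\medskip
$(\Longleftarrow)$.
Let the centers $u$ and $v$ form a dominant pair, and write $w_{uv}=p_u+p_v$ with $p_u\ge\sigma_u$ and $p_v\ge\sigma_v$. In a coalition $S$, pay $0$ to every non-center, and pay a center $c\in S$
\begin{equation}
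\label{eq:scheme}
x_{S,c}=
\begin{cases}
p_c & \text{if $S$ contains both centers,}\\
\gamma(S) & \text{otherwise.}
\end{cases}
\end{equation}

Every edge contains a center, so a matching other than $\{uv\}$ has weight at most $\sigma_u+\sigma_v\le w_{uv}$. Thus $\gamma(S)=p_u+p_v$ if $S$ contains both centers, while $\gamma(S)=0$ if it contains neither. A lone center receives $\gamma(S)$ by definition. This proves efficiency.

For monotonicity, let a coalition $S$ containing a center $c$ grow. While the other center is absent, $c$ receives $\gamma(S)$. This amount is nondecreasing in $S$, and it is at most $\sigma_c$ because every edge of $G[S]$ contains $c$. Once the other center has joined, $c$ receives the constant $p_c\ge\sigma_c$. Hence the scheme is a PMAS.
\end{proof}

The proof shows that in a population monotonic game, the ends of any heaviest edge of a component serve as its centers. To test a game, it is therefore enough to pick one heaviest edge in each component that has edges, and to check that it meets all edges of that component and that its ends form a dominant pair. This recovers the algorithmic consequence in \cite{XF}.

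\begin{corollary}
Whether $\Gamma_G$ has a PMAS can be decided in $O(|V|+|E|)$ steps, counting an addition or comparison of weights as one step.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

We have derived the characterization of Xiao and Fang from the coalitions $\{u,v,i\}$ and $\{u,i,j\}$ around a heaviest edge $uv$. Formula \eqref{eq:small} holds whether three vertices induce a path or a triangle, which is why non-bipartite graphs need no separate treatment.

Lemma~\ref{lem:heaviest} also shows that, on a connected graph with an edge, every PMAS has the form \eqref{eq:scheme}. Indeed, take a heaviest edge $uv$ and put $p_c=x_{\{u,v\},c}\ge\sigma_c$ for $c\in\{u,v\}$. If $S$ contains both centers, they receive at least $p_u$ and $p_v$ by monotonicity. If $c$ is the only center in $S$, it receives at least $w_{ci}$ for every other $i\in S$, and so at least $\gamma(S)$. In both cases these bounds exhaust $\gamma(S)$, and a coalition without a center has nothing to divide. As payoffs are nonnegative, the scheme is determined.

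Xiao and Fang suggest studying $b$-matching games and hypergraph matching games. Formula \eqref{eq:small} can fail for those games, and we leave open whether a similar extremal choice is useful there.

\end{document}
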